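\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{geometry}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}

\title{Exact Estimation for Equilibrium Distribution Functions\\ of Contracting Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask whether the equilibrium distribution function of a contracting Markov chain can be estimated both without bias and uniformly well. The estimators of Glynn and Rhee typically fail to converge uniformly. Moreover, when the absolute continuity needed for exact simulation is absent, every unbiased weighting of simulated states has a non-integrable product of running time and supremum norm. We construct an estimator that attains every pair of finite moments this bound allows, and that obeys Glivenko-Cantelli and Donsker theorems. The same analysis proves the ordinary empirical central limit theorem for iterated random functions under a modulus of continuity $|\log h|^{-\beta}$ with $\beta>1/2$. Earlier results require $\beta>1$, and we show that the theorem fails at $\beta=1/2$.
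\end{abstract}

\section{Introduction}\label{sec:1}

The \emph{exact estimation} algorithms of \cite{GR} remove the initial bias from a Markov chain simulation without producing a draw from equilibrium. They apply the randomized telescoping sums of \cite{McL} and \cite{RG} to coupled paths, and their output is a signed measure on the simulated states. When the coupled paths meet, the distribution function of the averaged measure converges uniformly \citep{GR,JOA}. For chains that are contracting on average, the paths need only approach one another, and the available theory \citep{GR,ARV,Kah} treats one test function at a time. Glynn and Rhee exclude such chains from their Glivenko-Cantelli theorem because indicators are not Lipschitz. Yet these are the chains that they use to separate exact estimation from exact simulation, since a contracting chain need not be $\phi$-irreducible.

In this paper, we ask whether that separation extends from expectations to the whole distribution function $F$. The smoothness of indicators turns out not to be the main difficulty. In the contracting example of \cite{GR}, their estimator is unbiased and asymptotically normal at each point, but its maximal error converges in law to a unit Fr\'echet variable. Furthermore, their obstruction to exact simulation persists in a quantitative form. If an unbiased estimator $Z(\cdot)$ puts signed weights on $\xi$ simulated states, and the equilibrium law charges a set that the simulation cannot reach, then
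\[
\E\Big[\xi\,\sup_y|Z(y)|\Big]=\infty .
\]
A square integrable supremum norm therefore forces a running time of infinite variance. On the scale of moments this is the only constraint: for H\"older continuous $F$, an estimator that runs at most three paths at a time can have $p$ moments of its norm and $q$ moments of its cost whenever $1/p+1/q>1$.

We work more generally with a modulus of continuity of order $|\log h|^{-\beta}$, and find that a finite mean cost can be combined with a square integrable norm exactly when $\beta>1/2$. The closest construction is that of \cite{Kah}, who also uses time averages and a doubling burn-in. His coupling condition, applied to a single indicator, follows from such a modulus when $\beta>1$. Biased multilevel estimators for distribution functions, based on smoothing, are studied by \cite{GNR}.

Our main estimate also improves the theory of the ordinary empirical process. For contracting chains, the empirical central limit theorem (CLT) was proved under a logarithmic modulus by \cite{WS}, for $\beta>2$ by \cite{DDV}, and for $\beta>1$ by \cite{DD} and \cite{Dur}. The last two papers also cover multivariate observations and more general dynamics. For independent random maps and real observations, we lower the exponent to $\beta>1/2$ and show that no further improvement is possible.

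Section~\ref{sec:2} shows that the existing estimators do not converge uniformly, and Section~\ref{sec:3} proves the lower bounds. Section~\ref{sec:4} constructs the matching estimator. Section~\ref{sec:5} contains the two functional CLTs, and Section~\ref{sec:6} derives the Fr\'echet limit.

\section{Failure of Uniform Convergence for Contracting Markov Chains}\label{sec:2}

Let $(S,\rho)$ be a complete separable metric space, and let $(\varphi_t:t\in\Z)$ be independent and identically distributed (iid), jointly measurable random maps of $S$. The chain is $X_t=\varphi_t(X_{t-1})$, with $X_0=x$. As in \cite{GR}, we assume throughout that $f:S\to\R$ is Lipschitz and that, for some $0<b<1$ and all $u,v\in S$,
\begin{equation}\label{eq:contr}
\E\rho^2(\varphi_1(u),\varphi_1(v))\le b\rho^2(u,v),\qquad \E\rho^2(\varphi_1(x),x)<\infty .
\end{equation}
We write $\|g\|=\sup_y|g(y)|$ for a function, and $|\eta|_p=(\E|\eta|^p)^{1/p}$ for a random variable. The average of $m$ iid copies of an estimator $Z$ is $\bar Z_m$. Constants $C$ may change from line to line.

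For $s\le t$, put
\[
Y_{s,t}=f\big((\varphi_t\circ\cdots\circ\varphi_{s+1})(x)\big),
\]
the value at time $t$ of a path started from $x$ at time $s$. By (\ref{eq:contr}), the paths started at $t-k$ and $t-k-1$ are at mean square distance at most $Cb^k$ at time $t$. These states therefore converge a.s.\ as $k\to\infty$, and their limits $\bar X_t$ form the stationary version of the chain \citep{DF}. Set $\bar Y_t=Y_{-\infty,t}=f(\bar X_t)$. Let $\mu$ and $F$ be the law and the distribution function of $\bar Y_t$, and let $F_k$ be the distribution function of $f(X_k)$. Define
\[
r_{t,k}=\sup_{l\ge k}|Y_{t-l,t}-\bar Y_t|,\qquad h_k=b^{k/3},\qquad e_{t,k}=\I(r_{t,k}>h_k).
\]
Minkowski's inequality gives $\E r_{t,k}^2\le Cb^k$, so
\begin{equation}\label{eq:bad}
\E e_{t,k}\le Ch_k .
\end{equation}
Two indicators differ only when $y$ lies between their arguments. Hence, for $n\le k,l\le\infty$,
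\begin{equation}\label{eq:straddle}
\big|\I(Y_{t-k,t}\le y)-\I(Y_{t-l,t}\le y)\big|\le\I(|y-\bar Y_t|\le r_{t,n}).
\end{equation}
Our regularity condition on $F$ is that, for some $\beta>0$,
\begin{equation}\label{eq:mod}
\sup_y\,\big(F(y+h)-F(y)\big)\le C|\log h|^{-\beta},\qquad 0<h<1/2 .
\end{equation}
We always write $\gamma=\min(1,\beta)$. A H\"older continuous $F$ satisfies (\ref{eq:mod}) for every $\beta$.

Let $N$ be a $\Z_+$-valued variable with unbounded support, independent of the maps. Applied to indicators, the first estimator of \cite{GR} is
\begin{equation}\label{eq:GR}
Z(y)=\sum_{k=0}^N\frac{\Delta_k(y)}{\P(N\ge k)},
\end{equation}
where $\Delta_0(y)=\I(f(x)\le y)$ and $\Delta_k(y)=\I(Y_{0,k}\le y)-\I(Y_{1,k}\le y)$ for $k\ge1$. Their second estimator $Z^*$ has the law obtained by replacing $(Y_{0,k},Y_{1,k})$ with $(Y_{-k,0},Y_{1-k,0})$.

Both behave well at a fixed $y$. If $F$ is H\"older continuous, then $\P(\Delta_k(y)\neq0)$ decays geometrically by (\ref{eq:bad}) and (\ref{eq:straddle}). So $\E Z(y)=F(y)$, and a geometric $N$ with large enough mean gives $Z(y)$ a finite variance.

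The supremum norm behaves differently, because $\|\Delta_k\|=1$ whenever the two coupled values differ, however close they are. Put $a_k=\P(Y_{0,k}\neq Y_{1,k})$, and let $T_k$ be the sum (\ref{eq:GR}) stopped at $k$ instead of $N$. For either estimator,
\[
\E\|T_k\|+\E\|T_{k-1}\|\ge a_k/\P(N\ge k).
\]
If $\P(N=k)$ is non-increasing for $k\ge k_0$, it follows that
\[
2\E\|Z\|\ge\sum_{k>k_0}\P(N=k)\big(\E\|T_k\|+\E\|T_{k-1}\|\big)\ge\sum_{k>k_0}a_k\frac{\P(N=k)}{\P(N\ge k)} .
\]
The series $\sum_k\P(N=k)/\P(N\ge k)$ diverges, since each of its tails is at least $1$. Thus $\E\|Z\|=\infty$ when $\liminf a_k>0$. The Borel-Cantelli lemma then gives $\limsup\|Z_m\|/m=\infty$ a.s.\ for iid copies $Z_m$. As $\|Z_m\|/m\le\|\bar Z_m\|+\|\bar Z_{m-1}\|$, we have proved our first result.

\begin{thm}\label{thm:fail}
Suppose that $\liminf a_k>0$ and that $\P(N=k)$ is eventually non-increasing. Then
\[
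\limsup_{m\to\infty}\|\bar Z_m-F\|=\infty\qquad a.s.,
\]
and the same holds for $Z^*$.
\end{thm}

If $f$ and the maps are injective, then $a_k=\P(\varphi_1(x)\neq x)$ for all $k\ge1$. The theorem thus applies to every non-degenerate contracting autoregression of order one, with either a geometric or a power law tail for $N$.

\section{Lower Bounds for Non-$\phi$-irreducible Markov Chains}\label{sec:3}

We next look for restrictions that do not depend on the choice of estimator. The cost $\xi\ge1$ of an algorithm is the number of states that it generates, and is assumed a.s.\ finite.

Consider first the model that \cite{GR} use for exact simulation. Countably many copies of the chain are started from prescribed states $x_1,x_2,\ldots$, and may be coupled in any way. Put
\[
\lambda(\cdot)=\sum_{i\ge1}\sum_{k\ge0}2^{-i-k}\,\P(f(X_k)\in\cdot\mid X_0=x_i).
\]
Glynn and Rhee observe that selecting one simulated value can produce the law $\mu$ only if $\mu\ll\lambda$. This condition fails, for example, when the transition laws are discrete and $F$ is continuous. We replace the selection by arbitrary random real weights $w_l$ on the simulated values $y_1,\ldots,y_\xi$ of $f$, and call
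\[
Z(y)=\nu((-\infty,y]),\qquad \nu=\sum_{l=1}^{\xi}w_l\delta_{y_l},
\]
a \emph{weighted estimator}. The weights may use full knowledge of the chain.

Each atom of $\nu$ is a jump of $Z$, so the total variation of $\nu$ is at most $2\xi\|Z\|$. If this bound is integrable, then $\E\nu(\cdot)$ is a finite signed measure. If $Z$ is also unbiased, this measure agrees with $\mu$ on half-lines, and hence equals $\mu$. But $\lambda(B)=0$ implies $\nu(B)=0$ a.s., and so $\mu\ll\lambda$. This gives the following bound.

\begin{thm}\label{thm:weights}
If $\mu$ is not absolutely continuous with respect to $\lambda$, then every weighted estimator with $\E Z(y)=F(y)$ for all $y$ satisfies $\E\,\xi\|Z\|=\infty$.
\end{thm}

One might hope to avoid this by smoothing the output. We now show that no form of output helps when $f$ is known only through its simulated values, and that the bound becomes stronger for $\beta<1$. Take
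\begin{equation}\label{eq:cantor}
X_{t+1}=(X_t+V_{t+1})/8,\qquad X_0=0,
\end{equation}
where the $V_t$ are iid fair bits. The state space consists of the points $u=\sum_{i\ge1}u_i8^{-i}$ with digits $u_i\in\{0,1\}$, and in equilibrium these digits are iid fair bits.

A \emph{general algorithm} for this chain generates states one at a time. Each is $0$, or the image of an earlier state under whichever of the two maps the algorithm chooses. It is told the value of $f$ at each state, and it may adapt and randomize freely. After $\xi$ states it returns any bounded right-continuous function $Z$.

Let $d_1<d_2<\cdots$ be positive integers. Let $\sigma_k(u)\in\{0,1\}$ be functions of $u_1,\ldots,u_{d_k}$ that are iid fair bits in equilibrium. Given a bit $\theta(w)$ for each finite binary word $w$, set
\begin{equation}\label{eq:ftheta}
f_\theta(u)=\sum_{k\ge1}8^{-d_k}\sigma_k(u)\big(1+\theta(\sigma_1(u)\cdots\sigma_k(u))\big).
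\end{equation}
If the digits of $u$ and $v$ first differ in position $l$, then $|u-v|\ge\frac67 8^{-l}$ and $|f_\theta(u)-f_\theta(v)|\le\frac{16}7 8^{-l}$. So $f_\theta$ is Lipschitz. If the sequences $\sigma(u)$ and $\sigma(v)$ first differ in position $i$, then $|f_\theta(u)-f_\theta(v)|\ge\frac57 8^{-d_i}$. An interval shorter than $\frac57 8^{-d_k}$ therefore has $\mu$-measure at most $2^{-k}$. Consequently, the distribution function $F_\theta$ corresponding to $f_\theta$ satisfies (\ref{eq:mod}) whenever $d_k=O(2^{k/\beta})$.

In the rest of this section, $\sigma_k(u)=u_{d_k}$. We take $d_k=k$ if $\beta\ge1$, and $d_k=\lceil2^{k/\beta}\rceil$ if $\beta<1$. Suppose that a general algorithm is unbiased for every $F_\theta$.

Fix a word $w$ of length $k$ that ends in $1$, and let $A_w=\{u:\sigma_1(u)\cdots\sigma_k(u)=w\}$. Let $H_w$ be the event that a state in $A_w$ is generated. Suppose that $\theta(w)=0$, $\theta'(w)=1$, and that $\theta$ and $\theta'$ agree elsewhere. Then $f_\theta=f_{\theta'}$ outside $A_w$. On $A_w$, for a common constant $a$,
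\[
f_\theta\le a+\tfrac97 8^{-d_k},\qquad f_{\theta'}\ge a+2\cdot8^{-d_k}.
\]
Hence $F_\theta(y)-F_{\theta'}(y)=2^{-k}$ at $y=a+\frac32 8^{-d_k}$. Run the algorithm on both functions with the same randomness. The event $H_w$ is the same for the two runs, and off it they coincide. Therefore
\[
2^{-k}\le\E_\theta\|Z\|\I(H_w)+\E_{\theta'}\|Z\|\I(H_w).
\]
Average this over the bits of $\theta$ at words of length $k$, keeping all other bits fixed, and sum over the $2^{k-1}$ choices of $w$. The sets $A_w$ are disjoint, and it takes at least $d_k$ steps to reach any of them. Thus
\[
\sum_w\I(H_w)\le\min(\xi,2^k)\,\I(\xi\ge d_k)\le\xi^\gamma\,\I(\xi\ge d_k).
\]
We conclude that, whatever the other bits are, those at length $k$ can be chosen so that
\[
\E_\theta\,\xi^\gamma\|Z\|\I(\xi\ge d_k)\ge1/4 .
\]
By monotone convergence, there is then a $k'>k$ with
\begin{equation}\label{eq:hump}
\E_\theta\,\xi^\gamma\|Z\|\I(d_k\le\xi<d_{k'})\ge1/5 .
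\end{equation}
The first $d_{k'}$ states generated have $\sigma_l=0$ for all $l\ge k'$. So (\ref{eq:hump}) is unaffected by the bits of $\theta$ at words of length $k'$ or more. Freeze the bits at shorter words, and repeat the argument with $k'$ in place of $k$. Continuing in this way yields one $\theta$ that satisfies (\ref{eq:hump}) on infinitely many disjoint ranges of $\xi$. This establishes the next theorem.

\begin{thm}\label{thm:general}
Let $\beta>0$. Suppose that a general algorithm for the chain (\ref{eq:cantor}) is unbiased for $F$ whenever $f$ is Lipschitz and (\ref{eq:mod}) holds. Then $\E\,\xi^\gamma\|Z\|=\infty$ for some such $f$.
\end{thm}

\section{Exact Estimation for Distribution Functions}\label{sec:4}

Theorem~\ref{thm:weights} suggests spreading each correction over as many atoms as its cost permits. We do this by comparing a time average along one path with averages along two paths of half its length. Doubling lengths are used by \cite{Kah}, and the comparison of one average with two halves is familiar from \cite{BG}. Our task is to control this comparison uniformly in $y$. We assume (\ref{eq:mod}) from now on.

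For $j\ge0$ and $t\in\Z$, let
\[
\tau_j(t)=2^j\big(\lfloor t/2^j\rfloor-1\big),\qquad I_{j,t}(y)=\I(Y_{\tau_j(t),t}\le y),
\]
so that $2^j\le t-\tau_j(t)<2^{j+1}$. Put
\[
D_j=2^{-j-1}\sum_{t=2^{j+1}}^{2^{j+2}-1}(I_{j+1,t}-I_{j,t}).
\]
In this sum $\tau_{j+1}(t)=0$, while $\tau_j(t)$ is $2^j$ on the first half of the range and $2^{j+1}$ on the second. Hence $\E D_j=G_{j+1}-G_j$, where $G_j$ is the average of $F_k$ over $2^j\le k<2^{j+1}$. Fix $\alpha>0$, take $N$ independent of the maps with $\P(N\ge j)=2^{-\alpha j}$, and define
\begin{equation}\label{eq:W}
W=I_{0,1}+\sum_{j=0}^N2^{\alpha j}D_j .
\end{equation}
This is a weighted estimator, and it can be computed in one forward pass through the maps. The main path runs from time $0$ to time $2^{N+2}-1$. At each time $2^j$ in this range another path starts from $x$, and it is dropped before time $3\cdot2^j$. At most three paths are active at once, and $\xi\le12\cdot2^N$.

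By (\ref{eq:straddle}), $2^{j+1}\|D_j\|$ is bounded by a time-shifted copy of $Q_{2^j}$, where
\[
Q_n=\sup_y\sum_{t=1}^{2n}\I(|y-\bar Y_t|\le r_{t,n}).
\]
Our main estimate is that, for every $1\le p<\infty$ and $\epsilon>0$, there is a $C$ such that
\begin{equation}\label{eq:key}
|Q_n|_p\le Cn^{1-\gamma+\epsilon},\qquad n\ge1 .
\end{equation}
The difficulty is that the summands probe the path at resolution $h_n$, and at this resolution the path remembers its last $n$ maps. There is thus no independence to use within the window. We recover it by coarsening the resolution in stages.

It suffices to prove $|Q_n|_p\le Cn^{1-\gamma+4/p}$ for each $p\ge2$, since the $L^p$ norms increase with $p$. We use the inequality of \cite{Ros}: there is a constant $K_p$ such that independent non-negative variables $\eta_i$ satisfy
\[
\Big|\sum_i\eta_i\Big|_p\le K_p\Big(\sum_i\E\eta_i+\Big(\sum_i\E\eta_i^p\Big)^{1/p}\Big).
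\]
Choose an integer $M\ge2$ so large that $2K_p\le M^{1/p}$ and $3h_{M\ell}\le h_\ell$ for all $\ell\ge1$. Fix an interval $J$ with $\mu(J)\le1/n$, and set
\[
\chi_{t,\ell}=\I\big(\operatorname{dist}(Y_{t-\ell,t},J)\le2h_\ell\big),\qquad B_\ell=\sum_{t=1}^{\ell}\chi_{t,\ell}.
\]
The constants below do not depend on $n$, $\ell$ or $J$. For $\ell\le n$, (\ref{eq:bad}) and (\ref{eq:mod}) give
\begin{equation}\label{eq:mean}
\E B_\ell\le\ell\,\P\big(\operatorname{dist}(\bar Y_0,J)\le3h_\ell\big)+C\ell h_\ell\le\ell\,(n^{-1}+C\ell^{-\beta})\le C\ell^{1-\gamma}.
\end{equation}
If $\chi_{t,M\ell}=1$ and $e_{t,\ell}=e_{t,M\ell}=0$, then $\operatorname{dist}(Y_{t-\ell,t},J)\le h_\ell+3h_{M\ell}\le2h_\ell$. Hence
\[
B_{M\ell}\le\sum_{t=1}^{M\ell}\chi_{t,\ell}+\sum_{t=1}^{M\ell}(e_{t,\ell}+e_{t,M\ell}).
\]
The second sum has $L^p$ norm at most $2M\ell(Ch_\ell)^{1/p}$, which is bounded in $\ell$. The first consists of $M$ consecutive blocks, each distributed as $B_\ell$. The $i$th block depends only on the maps $\varphi_s$ with $(i-2)\ell<s\le i\ell$, so blocks of equal parity are independent. Applying Rosenthal's inequality to each parity and using (\ref{eq:mean}), we obtain, for $\ell\le n$,
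\[
|B_{M\ell}|_p\le2K_p\big(M\,\E B_\ell+M^{1/p}|B_\ell|_p\big)+C\le M^{2/p}|B_\ell|_p+C\ell^{1-\gamma}.
\]
The numbers $c_i=M^{-i(1-\gamma+3/p)}|B_{M^i}|_p$ thus satisfy $c_0\le1$ and $c_{i+1}\le M^{-1/p}c_i+C$ as long as $M^i\le n$. It follows that
\begin{equation}\label{eq:block}
|B_\ell|_p\le C\ell^{1-\gamma+3/p}\qquad\text{for }\ell=M^i\le n .
\end{equation}

Now let $\ell$ be the power of $M$ with $\ell\le n<M\ell$. Since $F$ is continuous, we can partition $\R$ into $n$ intervals $J$ of $\mu$-measure $1/n$. Suppose that $y\in J$, $|y-\bar Y_t|\le r_{t,n}$ and $e_{t,\ell}=0$. Then $r_{t,n}\le r_{t,\ell}\le h_\ell$, so $\chi_{t,\ell}=1$ for this $J$. Consequently,
\[
Q_n\le\max_J\sum_{t=1}^{2M\ell}\chi_{t,\ell}+\sum_{t=1}^{2M\ell}e_{t,\ell}.
\]
The $L^p$ norm of a maximum of $n$ variables is at most $n^{1/p}$ times the largest of their norms. So (\ref{eq:block}) gives $|Q_n|_p\le Cn^{1-\gamma+4/p}$, and (\ref{eq:key}) is proved.

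In particular, $(\E\|D_j\|^p)^{1/p}\le C2^{-j(\gamma-\epsilon)}$. Write $W=I_{0,1}+\sum_{j\ge0}U_j$, where $U_j=2^{\alpha j}\I(N\ge j)D_j$. Then
\begin{equation}\label{eq:level}
(\E\|U_j\|^p)^{1/p}\le C\,2^{j(\alpha(1-1/p)-\gamma+\epsilon)},
\end{equation}
which is summable for small $\epsilon$ when $\alpha(1-1/p)<\gamma$. This always holds for $p=1$, so Fubini's theorem gives $\E W(y)=\lim_jG_j(y)=F(y)$.

Uniform convergence now follows by truncation, as in Section~4 of \cite{GR}. The function $W^{(k)}=I_{0,1}+\sum_{j<k}U_j$ is a fixed finite linear combination of terms $\I(N\ge j,\,Y_{s,t}\le y)$, and the classical Glivenko-Cantelli theorem applies to each term. The strong law for the remaining levels gives $\limsup_m\|\bar W_m-F\|\le2\sum_{j\ge k}\E\|U_j\|$ a.s., and we let $k\to\infty$.

Finally, $\E\xi^q<\infty$ for $q<\alpha$. If $q(1-1/p)<\gamma$, we can therefore choose $\alpha>q$ so that both $\E\|W\|^p$ and $\E\xi^q$ are finite. If $q(1-1/p)\ge\gamma$, these two moments would make $\xi^\gamma\|Z\|$ integrable for any estimator $Z$, by H\"older's inequality. Together with Section~\ref{sec:3}, this answers the question of the introduction.

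\begin{thm}\label{thm:main}
Assume (\ref{eq:contr}) and (\ref{eq:mod}). For every $\alpha>0$, the estimator $W$ is unbiased for $F$, and $\|\bar W_m-F\|\to0$ a.s. Furthermore, let $1\le p<\infty$ and $0<q<\infty$.
\begin{enumerate}
\item[(i)] If $q(1-1/p)<\min(1,\beta)$, then $\E\|W\|^p<\infty$ and $\E\xi^q<\infty$ for a choice of $\alpha$ that depends only on $p$, $q$ and $\beta$.
\item[(ii)] Otherwise, even for the chain (\ref{eq:cantor}), no general algorithm is unbiased with both moments finite for every Lipschitz $f$ satisfying (\ref{eq:mod}).
\item[(iii)] Fix a chain and an $f$ for which $\beta\ge1$ and $\mu$ is not absolutely continuous with respect to $\lambda$, all paths being started from $x$. An unbiased weighted estimator with both moments finite exists if and only if $1/p+1/q>1$.
\end{enumerate}
\end{thm}

\section{A Donsker Result}\label{sec:5}

Confidence bands for $F$ call for a CLT in the space $\ell^\infty(\R)$ of bounded functions. Weak convergence in this space, denoted by $\Rightarrow$, is understood as in \cite{VW}. We need two tools.

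The first is a maximal inequality. Let $g_1,\ldots,g_m$ be iid right-continuous random step functions that vanish near $-\infty$ and have at most $L\ge2$ jumps. Then, for a universal $C$,
\begin{equation}\label{eq:max}
\E\Big\|\sum_{i=1}^m(g_i-\E g_i)\Big\|\le C\big(m\,\log L\;\E\|g_1\|^2\big)^{1/2}.
\end{equation}
To see this, condition on the $g_i$ and put $R^2=\sum_i\|g_i\|^2$. Let $v_i(y)$ be the variation of $g_i$ on $(-\infty,y]$, and let $v=\sum_i2\|g_i\|v_i$. Then $0\le v\le4LR^2$, and $\sum_i(g_i(y)-g_i(z))^2\le|v(y)-v(z)|$. The set $\{(g_i(y))_{i\le m}:y\in\R\}$ therefore splits into at most $1+4L/\delta^2$ pieces of Euclidean diameter at most $\delta R$. It contains the origin and has diameter at most $2R$. For independent fair signs $\varepsilon_i$, Dudley's entropy bound \citep[Corollary~2.2.8]{VW} shows that the conditional mean of $\|\sum_i\varepsilon_ig_i\|$ is at most
\[
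CR\int_0^2\sqrt{\log(1+4L/\delta^2)}\,d\delta\le CR\sqrt{\log L}.
\]
Symmetrization and Jensen's inequality give (\ref{eq:max}).

The second tool is an approximation principle. Suppose that, for each $k$, the processes $T_m^{(k)}$ converge weakly to a tight centered Gaussian process, and that
\begin{equation}\label{eq:approx}
\lim_{k\to\infty}\limsup_{m\to\infty}\E\|T_m-T_m^{(k)}\|=0 .
\end{equation}
Then $T_m$ also converges weakly to such a process. Indeed, (\ref{eq:approx}) transfers to $T_m$ the finite partition criterion for asymptotic tightness \citep[Theorem~1.5.6]{VW}. It also makes the Gaussian limits of any finite set of coordinates a Cauchy sequence in $k$ for the bounded Lipschitz metric. The limit of this sequence is centered Gaussian, and is the limit law of those coordinates of $T_m$.

Take $T_m=m^{1/2}(\bar W_m-F)$, and let $T_m^{(k)}$ be the corresponding centered process for $W^{(k)}$. Donsker's theorem for each term of $W^{(k)}$ gives asymptotic tightness, and the multivariate CLT identifies a Gaussian limit. Since $U_j$ has at most $2^{j+2}$ jumps, (\ref{eq:level}) and (\ref{eq:max}) give
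\[
\E\|T_m-T_m^{(k)}\|\le C\sum_{j\ge k}(j+1)^{1/2}\,2^{j(\alpha/2-\gamma+\epsilon)} .
\]
So (\ref{eq:approx}) holds when $\alpha<2\gamma$.

If also $\alpha>1$, then $\E\xi<\infty$, and the number $\Gamma(c)$ of copies completed with a budget of $c$ states satisfies $\Gamma(c)/c\to1/\E\xi$ a.s. A Donsker theorem remains valid along any random sample size that is asymptotic in probability to a positive multiple of $c$ \citep[Theorem~3.5.1]{VW}. We thus obtain a uniform square root rate in the computational budget.

\begin{thm}\label{thm:donsker}
Assume (\ref{eq:contr}) and (\ref{eq:mod}), and let $0<\alpha<2\gamma$. Then $m^{1/2}(\bar W_m-F)\Rightarrow\mathbb G$ in $\ell^\infty(\R)$, where $\mathbb G$ is a tight centered Gaussian process with the covariance of $W$. If $\beta>1/2$ and $1<\alpha<2\gamma$, then, as $c\to\infty$,
\[
c^{1/2}(\bar W_{\Gamma(c)}-F)\Rightarrow(\E\xi)^{1/2}\,\mathbb G .
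\]
\end{thm}

A heavy tail for the cost is unavoidable here. A CLT in $\ell^\infty(\R)$ for iid copies of $Z$ forces $\E\|Z\|^p<\infty$ for all $p<2$ \citep[Lemma~2.3.9]{VW}. In the setting of Theorem~\ref{thm:weights}, it therefore forces $\E\xi^q=\infty$ for every $q>2$. When $\beta\ge1$, Theorem~\ref{thm:donsker} allows every $q<2$.

The same decomposition applies to a single long path. Suppose that $\beta>1/2$, fix $0<\epsilon<\gamma-1/2$, and put
\[
S_m(y)=\sum_{t=0}^{m-1}\I(\bar Y_t\le y),\qquad S_m^{(j)}=\sum_{t=0}^{m-1}I_{j,t}.
\]
Let $T_m$ and $T_m^{(j)}$ now denote these sums after centering and division by $m^{1/2}$. Choose $j^*$ with $2^{j^*}\le m<2^{j^*+1}$. By (\ref{eq:straddle}) and (\ref{eq:key}),
\[
\E\|T_m-T_m^{(j^*)}\|\le2m^{-1/2}\,\E Q_{2^{j^*}}\le Cm^{1/2-\gamma+\epsilon}.
\]
For $j<j^*$, cut the sum $S_m^{(j+1)}-S_m^{(j)}$ into consecutive blocks of length $2^{j+1}$. Each complete block is distributed as $2^{j+1}D_j$. It involves only the maps in that block and the preceding one, so blocks of equal parity are iid. The incomplete block is bounded in norm by a copy of $Q_{2^j}$. Hence (\ref{eq:key}) and (\ref{eq:max}) give
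\[
\E\|T_m^{(j+1)}-T_m^{(j)}\|\le C(j+1)^{1/2}\,2^{j(1/2-\gamma+\epsilon)} .
\]
These bounds are summable, which proves (\ref{eq:approx}).

For fixed $k$, the functions $I_{k,t}$ are iid along each residue class of $t$ modulo $2^{k+1}$. So $T_m^{(k)}$ is asymptotically tight by Donsker's theorem. Its sums over blocks of length $2^k$ form a bounded, stationary, $1$-dependent sequence, so its finite-dimensional laws have centered Gaussian limits. The approximation principle now applies. Replacing $\bar Y_t$ by $f(X_t)$ changes $S_m$ in expected norm by at most $1+\sum_{j\le j^*}\E Q_{2^j}=o(m^{1/2})$, so the chain started from $x$ has the same limit.

It remains to examine $\beta=1/2$. In (\ref{eq:ftheta}), take $\theta\equiv0$ and $d_k=2\cdot4^k$, and let $\sigma_k(u)$ be the majority of the $4^k-1$ digits $u_i$ with $4^k<i<2\cdot4^k$. As shown in Section~\ref{sec:3}, $f$ is Lipschitz and (\ref{eq:mod}) holds with $\beta=1/2$. Since $f$ orders the sequences $\sigma(u)$ lexicographically, $F(f(u))=\sum_k2^{-k}\sigma_k(u)$. Put $s_{k,t}=2\sigma_k(\bar X_t)-1$ and
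\[
A_m=\sum_{t=0}^{m-1}\sum_{k\ge1}2^{-k}s_{k,t}=-2\int(S_m-mF)\,dF .
\]
Then $|A_m|\le2\|S_m-mF\|$.

The $i$th digit of $\bar X_t$ is $V_{t-i+1}$. Let $\Lambda=\sum_{|l|\le m}(2V_l-1)$. Each $\E s_{k,t}\Lambda$ is non-negative. When $d_k\le m$ and $0\le t<m$, it equals the mean absolute value of a sum of $4^k-1$ independent signs, which is at least $((4^k-1)/3)^{1/2}\ge2^{k-1}$. Thus $\E A_m\Lambda\ge C^{-1}m\log m$ for large $m$, and the Cauchy-Schwarz inequality gives
\[
|A_m|_2\ge C^{-1}m^{1/2}\log m .
\]
On the other hand, the $s_{k,t}$ are independent fair signs along each residue class of $t$ modulo $4^k$. Hence $|\sum_{t=0}^{m-1}s_{k,t}|_4\le C2^km^{1/2}$ when $4^k\le m$. Using the trivial bound $m$ for the other $k$, we find that $|A_m|_4\le Cm^{1/2}\log m$. By the Paley-Zygmund inequality, $|A_m|\ge\frac12|A_m|_2$ with probability bounded away from zero. The critical exponent is therefore $1/2$.

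\begin{thm}\label{thm:path}
Assume (\ref{eq:contr}), and (\ref{eq:mod}) with $\beta>1/2$. Whether the chain is stationary or is started from $x$, the process
\[
m^{-1/2}\sum_{t=0}^{m-1}\big(\I(f(X_t)\le\cdot)-F(\cdot)\big)
\]
converges weakly in $\ell^\infty(\R)$ to a tight centered Gaussian process. For $\beta=1/2$, there are a stationary chain satisfying (\ref{eq:contr}) and a Lipschitz $f$ satisfying (\ref{eq:mod}) for which this process is not bounded in probability.
\end{thm}

\section{An Explicit Example}\label{sec:6}

We end with the contracting chain used in the experiments of \cite{GR},
\[
X_{t+1}=\tfrac12X_t+V_{t+1},\qquad X_0=1,
\]
where the $V_t$ are iid fair bits. Take $f(u)=u$, so that $\mu$ is uniform on $[0,2]$. Here $X_k$ is uniform on the $2^k$ odd multiples of $2^{-k}$ in $(0,2)$. For $k\ge1$, the function $\Delta_k$ in (\ref{eq:GR}) is plus or minus the indicator of an interval of length $2^{-k}$ with endpoint $X_k$.

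Let $\P(N\ge k)=(k+1)^{-\kappa}$ with $\kappa>0$, and split $\bar Z_m$ at level $K=\lceil(\log m)^2\rceil$. The levels $k\le K$ have total mean $F_K$, and $\|F_K-F\|\le2^{-K}$. By (\ref{eq:max}), their expected uniform distance from this mean is at most $C(K+1)^{1+\kappa/2}m^{-1/2}$. Their sum therefore converges uniformly to $F$ in probability.

For the remaining levels, condition on the truncation variables $N_1,\ldots,N_m$, and let $N^*$ be their maximum. With probability tending to one, $K<N^*\le m^{2/\kappa}$, so there are at most $m^{1+2/\kappa}$ intervals above level $K$. Two of them, at levels $k\le l$, can meet only if their endpoints $X_k$ and $X_l$ are within $2\cdot2^{-k}$ of each other. For different replications, these endpoints are independent. Within one replication, $l>k$ and $X_l-2^{k-l}X_k$ is independent of $X_k$. In either case, meeting confines $X_k$ to an independent interval of length at most $8\cdot2^{-k}$, which has probability at most $5\cdot2^{-K}$.

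By a union bound, all these intervals are disjoint with probability tending to one. On that event, the norm of their contribution to $\bar Z_m$ is the largest of their weights, which is $(N^*+1)^\kappa/m$. Since $m\P((N+1)^\kappa>mz)\to1/z$, we arrive at the following limit.

\begin{thm}\label{thm:frechet}
In this example, for every $\kappa>0$ and $z>0$,
\[
\P\big(\|\bar Z_m-F\|\le z\big)\to e^{-1/z}\qquad\text{as }m\to\infty .
\]
\end{thm}

With limiting probability $1-1/e$, then, the maximal error of the Glynn-Rhee estimator exceeds $1$, the largest distance possible between two distribution functions. For the same chain, the estimator (\ref{eq:W}) with $\alpha=3/2$ is unbiased, has finite mean cost, and has maximal error of order $c^{-1/2}$ at budget $c$. Its cost has all moments below $3/2$ and its norm has all moments below $3$. These exponents are conjugate, so by Theorem~\ref{thm:weights} no unbiased weighted estimator can raise one without lowering the other.

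\end{document}
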